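# Debiasing without the mode: what a prior volume can and cannot do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginalising over many nuisance parameters displaces the posterior mean of the parameters of interest. Reeves, Zhang and Zheng correct the displacement with a measure that depends on the posterior mode, and ask whether the mode can be dispensed with. We answer this for Gaussian likelihoods with analytic models, optimising over all priors, however irregular or finely tuned. With $N$ parameters, of which $p\ge2$ are of interest, the data volume needed for a debiasing prior to exist in every such model is

$$n_c=\min\{N^2,\ \max(pN,\ p^3)\},$$

up to a factor $\log^3p$. For $N\ll n\ll n_c$, there are cubic models in which every prior leaves a bias of arbitrarily many standard deviations, while a mode-dependent measure leaves an exponentially small one. When the worst-case bias $N/\sqrt n$ of the flat measure exceeds $\sqrt p$, the best prior reduces it to $\sqrt{pN/n}$ and no further, up to logarithms. The lower bounds follow from the fact that a Gaussian posterior mean is a gradient. The priors attaining them solve a convex programme.

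## 1 Introduction

Analyses of galaxy clustering infer a few cosmological parameters alongside many nuisance coefficients. Integrating out the latter can move the marginal posterior by several standard deviations. Much effort has gone into priors that undo this *volume projection effect*, including Jeffreys priors, priors tuned on mocks, and priors set in decorrelated coordinates [2–5].

Reeves, Zhang and Zheng [1] compute the bias at leading order. They show that it is enhanced by the number of parameters, and that the Jeffreys measure removes the enhancement due to linear nuisances. Their general correction uses the posterior mode, so it is not a prior. They ask whether one can do without the mode.

Studying one prior at a time cannot settle this question. A prior may be hierarchical or singular, and may depend on the survey volume and on the parameters to be reported. Its posterior need not have a Laplace expansion. We would like to know the smallest bias that *any* prior achieves.

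Earlier work addresses parts of the problem. For a fixed smooth prior in fixed dimension, Hartigan [6] found the equations that remove the leading bias, and Sakai, Matsuda and Kubokawa [7] gave their integrability condition. Arellano and Bonhomme [8] showed that bias-reducing priors in panel models generally depend on the data. For smooth priors, the Gaussian approximation to the posterior holds when $N^2\ll n$ [9], while non-Bayesian estimators of smooth functionals work almost up to $N\sim n$ [10, 11]. Among results about arbitrary priors, Ritov et al. [12] showed that a posterior cannot serve all linear functionals in white noise, although priors can be tailored to particular ones. Priors with correct coverage at a single level exist by fixed-point arguments [13, 14]. We know of no earlier determination of the least bias attainable over all priors as the dimensions grow.

Our main result is that a prior needs the following data volumes, up to a factor $\log^3 p$.

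| Parameters of interest | Data volume needed by the best prior |
|---|---|
| $2\le p\le N^{1/2}$ | $pN$ |
| $N^{1/2}\le p\le N^{2/3}$ | $p^3$ |
| $N^{2/3}\le p\le N$ | $N^2$ |

In the last row, no prior improves on the threshold of the flat measure. In the models that force these thresholds, a mode-dependent measure needs only $n\gtrsim N$.

Sec. 2 sets up the problem, works through a toy model and states the theorem. Sec. 3 proves the lower bounds and sec. 4 constructs the priors. Sec. 5 discusses the results, and the appendices contain the technical estimates.

**Notations and conventions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $\|X\|_q$ for the $L^q$ norm of $|X|$. The closed real ball of radius $r$ is $B_r$. Angle brackets denote averages over the noise. The letters $c,C$ denote positive absolute constants that may change between lines. The small constant $c_0$ is fixed after all the others.

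## 2 Inference at large $N$

**Setup.** After whitening, the data are

$$y=m(\theta_\dagger)+z,\qquad z\sim\mathcal N(0,I_d),\qquad \theta_\dagger\in\mathbb R^N .$$

If parameters are measured in units of their errors, a model $\bar m$ observed with data volume $n$ becomes $\sqrt n\,\bar m(\theta/\sqrt n)$. We therefore put $R=\sqrt n$. Let $\mathfrak M(N,n)$ be the class of real models $m$, with any $d$, that extend holomorphically to the complex ball $|\theta|\le3R$ and satisfy there

$$J(0)^TJ(0)=I,\qquad \|D^2m\|\le\frac1{30R},\qquad J:=Dm. \tag{2.1}$$

Thus $1/R$ is, up to a constant, the expansion parameter $\epsilon$ of ref. [1]. On this ball $\|J-J(0)\|\le1/10$, and the Fisher matrix $\mathcal F=J^TJ$ satisfies $\|\mathcal F-I\|\le0.21$.

The parameters of interest are the first $p$ coordinates, $\Omega=P\theta$. We set $L=P\mathcal F^{-1}J^T$, and use a dagger for evaluation at the truth. The covariance of $L_\dagger z$ is the Cramér–Rao bound for $\Omega$.

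**Priors and bias.** A *prior* is any probability measure $\mu$ on $B_{2R}$. It may depend on $m$, $n$ and $p$, but not on $y$. With $\hat\Omega_\mu$ the posterior mean, define

$$b=\langle\hat\Omega_\mu\rangle-\Omega_\dagger,\qquad \mathcal B(\mu)=\sup_{\theta_\dagger\in B_R}|b|,\qquad \mathcal B_\star=\sup_{m\in\mathfrak M(N,n)}\ \inf_\mu\ \mathcal B(\mu). \tag{2.2}$$

To within ten per cent, $|b|$ is the largest bias of a linear combination of $\Omega$ in units of its Fisher error. This is the Figure of Bias of ref. [1].

### 2.1 Projection effects in a cubic toy model

Take $d=N$, and specify a model by expressing $\theta$ in terms of $x=m(\theta)$. Write $x=(u,v,\zeta)$ with $u,v$ scalar, and let $\omega,\eta$ be disjoint blocks of coordinates of $\zeta$. We consider

$$\Omega_1=u,\qquad \Omega_2=v+\frac\gamma n\,u|\omega|^2,\qquad \Omega_\eta=\eta+\frac\gamma R\,Q(\omega), \tag{2.3}$$

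with every other parameter equal to the corresponding coordinate of $x$. Here $Q$ is a vector of traceless quadratic forms with $|Q(\omega)|\le|\omega|^2$. The *toy model* has no block $\eta$ and has $\omega=\zeta$. In it an amplitude multiplies a quadratic form in the nuisances, as in a one-loop power spectrum.

The map is triangular, so $m$ is a cubic polynomial with unit Jacobian. The flat and Jeffreys measures therefore coincide. For a small absolute constant $\gamma$, fixed from now on, $m\in\mathfrak M(N,n)$.

**Flat measure.** On all of $\mathbb R^N$, the posterior of $x$ is $\mathcal N(y,I)$. With $D=\dim\omega$, the only non-zero bias is $b_2=2\gamma uD/n$. Since $u$ can be of order $R$, this is of order $D/\sqrt n$.

**Mode-dependent measure.** Weight the flat measure by $\exp(-2\gamma Du_*v/n)$, where $u_*=y_u$ is the value of $u$ at the mode. This shifts the posterior of $v$ by $-2\gamma Dy_u/n$ and changes nothing else. The bias now vanishes exactly.

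Restricting $\theta$ to $B_{2R}$ changes this by at most $Ce^{-cn}$ when $N\le c_0n$. Indeed, $m(B_{2R})\supset B_{1.8R}$. On the event $|z|\le R/10$, which has probability at least $1-e^{-cn}$, the weighted Gaussian is centred in $B_{1.3R}$. It then has mass at most $e^{-cn}$ outside $B_{1.8R}$.

At linear order in $\theta-\theta_*$, this weight is $\det\mathcal H/\sqrt{\det\mathcal F}$, with $\mathcal H$ the mode-dependent Hessian of ref. [1]. We find that $\sqrt{\det\mathcal H}$, proposed there, removes half of $b_2$ at this order. Nothing below depends on this comparison.

### 2.2 The optimal bias

**Theorem 1.** *Let $2\le p\le N$ and $3\le N\le c_0n$.*

*(a) There is a model of the form (2.3) in which every prior satisfies*

$$\mathcal B(\mu)\ge c\max\left\{\sqrt{\frac{pN}n},\ \min\left[\frac N{\sqrt n},\ \frac{p^2}{\sqrt n},\ \Big(\frac{p^3}n\Big)^{1/4}\right]\right\}. \tag{2.4}$$

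*In the same model, a mode-dependent measure has bias at most $Ce^{-cn}$.*

*(b) Every model in $\mathfrak M(N,n)$ has a prior such that, with $q=\lceil p\log n\rceil$,*

$$\sup_{\theta_\dagger\in B_R}\big\|\hat\Omega_\mu-\Omega_\dagger-L_\dagger z\big\|_2\le C\min\left\{\frac N{\sqrt n},\ \sqrt{\frac{qN}n}+\Big(\frac{q^3}n\Big)^{1/4}\right\}. \tag{2.5}$$

Eq. (2.5) bounds the bias. When its right-hand side is small, it also shows that the posterior mean has nearly minimal variance.

The two bounds agree up to a factor $C\log^{3/4}n$ if $N\le p^2$, or $n\le p^5$, or $n\le N^2/p$. The last case gives the square-root law

$$c\sqrt{pN/n}\ \le\ \mathcal B_\star\ \le\ C\sqrt{pN/n}\,\log^{3/4}n\qquad\text{when } N/\sqrt n\ge\sqrt p . \tag{2.6}$$

**Corollary 2.** *Let $n_c=\min\{N^2,\max(pN,p^3)\}$. Along any sequence satisfying the hypotheses of Theorem 1:*

- *$\mathcal B_\star\to0$ if $n/(n_c\log^3(ep))\to\infty$;*
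- *$\mathcal B_\star\to0$ only if $n/n_c\to\infty$;*
- *$\mathcal B_\star\to\infty$ if $n/n_c\to0$.*

## 3 What no prior can do

Fix a model (2.3) and a prior $\mu$, and put $\beta=\mathcal B(\mu)$. All the lower bounds we claim are at most $N/R\le c_0R$, so we may assume $\beta\le R/200$. We regard $\mu$ as a measure in $x$, where it is supported in $B_{3R}$. We apply the bias bound only at truths $x\in B_{R/2}$, all of which are admissible. The bounds are therefore not caused by the edge of the parameter range.

### 3.1 The bias is a gradient

Define

$$G(y)=\log\int e^{y\cdot x'-|x'|^2/2}\,\mu(dx'),\qquad U(x)=\langle G(x+z)\rangle-\tfrac12|x|^2 .$$

As is classical [15], $\nabla G$ and $\nabla^2G$ are the posterior mean and covariance of $x$. Let $\mathsf E_x$ average first over a posterior draw $x'$ and then over the data $y=x+z$. For every prior,

$$\mathsf E_x[x'-x]=\nabla U(x). \tag{3.1}$$

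A gradient has no circulation around a closed loop. All our lower bounds use this fact.

Put $a=R/10$ and $s=\beta R+1/R$. A bar will denote the additional average over $u=\pm a$, with equal weights, and over $v$ uniform on $[-a,a]$, at fixed $\zeta$.

**Lemma 3.** *For $|\zeta|\le R/4$,*

$$\tfrac45|\omega|^2-Cs\ \le\ \overline{\mathsf E}\,|\omega'|^2\ \le\ \tfrac43|\omega|^2+Cs . \tag{3.2}$$

*If $\omega=(\xi,\psi)$ and the coordinates $\xi$ are parameters of interest, then also*

$$\overline{\mathsf E}\,|\omega'-\omega|^2\le C\big(|\psi|^2+s+|\xi|^2/R\big). \tag{3.3}$$

*Proof.* By (2.3) and (3.1),

$$b_1=\partial_uU,\qquad b_2=\partial_vU+\frac\gamma n\big(\mathsf E_x[u'|\omega'|^2]-u|\omega|^2\big).$$

Integrating around the square $[-a,a]^2$ gives

$$\overline{\operatorname{sign}(u)\,\partial_vU}=\frac1{4a}\int_{-a}^a\big[b_1(u,a,\zeta)-b_1(u,-a,\zeta)\big]\,du,$$

which is at most $\beta$ in absolute value. Writing $\kappa=u'/u-1$, we obtain

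$$\Big|\overline{\mathsf E}\big[(1+\kappa)|\omega'|^2\big]-|\omega|^2\Big|\le C\beta R. \tag{3.4}$$

In app. B we show that $|b_1|\le\beta$ confines the posterior of $u$, whatever the prior:

$$|\mathsf E_x\kappa|\le\beta/a,\qquad \mathsf E_x\kappa^2\le C(\beta^2+R)/n,\qquad \mathsf E_x\mathbf 1_{|\kappa|>1/4}\le4e^{-cn}. \tag{3.5}$$

The event $|\kappa|>1/4$ contributes at most $Cne^{-cn}\le C/R$ to (3.4). Off this event, $3/4\le1+\kappa\le5/4$. This proves (3.2).

For (3.3), put $\delta=\omega'-\omega$ and expand

$$(1+\kappa)|\omega'|^2-|\omega|^2=(1+\kappa)|\delta|^2+2\xi\cdot(\xi'-\xi)+2\psi\cdot(\psi'-\psi)+2\kappa\,\omega\cdot\delta+\kappa|\omega|^2 .$$

The average of the first term is at least $\frac34\overline{\mathsf E}|\delta|^2-Cs$. The averages of the second and last terms are each at least $-C\beta R$. The third and fourth terms together are at least $-\frac12|\delta|^2-4|\psi|^2-4\kappa^2|\omega|^2$. Eqs. (3.4) and (3.5) now give (3.3). ∎

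Thus, to debias just two parameters, a prior must make $|\omega|^2$ nearly unbiased. In high dimension this requires strong shrinkage, as in Stein's example [16].

### 3.2 Smooth priors keep the full enhancement

**Proposition 4.** *In the toy model, write $\psi=\omega$. Suppose that, for almost every $(\Omega_1,\Omega_2)$, the conditional prior of $\psi$ has on $B_{R/2}$ a positive density whose logarithm has Hessian $\succeq-I$. Then $\mathcal B(\mu)\ge cN/\sqrt n$.*

This includes Gaussian nuisance priors that are no more informative than the data, with arbitrary dependence of their centres and widths on $(\Omega_1,\Omega_2)$.

*Proof.* Let $M=N-2$ and $h_0^2=M/3$. If $|y_v|\le R$, the conditional posterior density $\mathcal P$ of $\psi$ has log-Hessian $\succeq-3I$ on $B_{R/2}$, because $\gamma$ is small. For $|\psi|\le h_0/4$ and $|h|\le h_0$ it follows that

$$\mathcal P(\psi+h)+\mathcal P(\psi-h)\ge2e^{-M/2}\,\mathcal P(\psi).$$

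Integrating over $h$ gives $\mathcal P(\psi)\le e^{M/2}/\operatorname{vol}(B_{h_0})$. The ball $B_{h_0/4}$ therefore has posterior mass at most $(\sqrt e/4)^M\le1/2$. Hence $\overline{\mathsf E}|\psi'|^2\ge cM$ at $\zeta=0$, and (3.2) gives $s\ge cM$. ∎

### 3.3 The $pN$ obstruction

Here $\omega=\psi\in\mathbb R^M$ and $|\eta|\le a$. Any unused coordinates of the truth are set to zero. Let $w(y)$ be the posterior mean of $|\psi'|^2$.

**Random truths.** For a matrix $0\preceq\Lambda\preceq I/2$, draw the true $\psi$ from $\mathcal N(0,\Lambda(I-\Lambda)^{-1})$. Then $y_\psi$ has the density $f_\Lambda$ of $\mathcal N(0,(I-\Lambda)^{-1})$. Let $\langle\cdot\rangle_\Lambda$ denote the average over $u,v,\psi$ and $z$.

Since $0\le w\le9n$, eq. (3.2) extends to every $\psi$ in the form

$$\tfrac45|\psi|^2-Cs-C|\psi|^4/n\le\overline{\mathsf E}|\psi'|^2\le C(|\psi|^2+s).$$

As $\operatorname{tr}\Lambda\le c_0n$, averaging gives

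$$\tfrac12\operatorname{tr}\Lambda-Cs\le\langle w\rangle_\Lambda\le C(\operatorname{tr}\Lambda+s). \tag{3.6}$$

For $\Lambda\preceq I/4$ we have

$$\frac{f_\Lambda^2}{f_0}=\frac{\det(I-\Lambda)}{\det(I-2\Lambda)^{1/2}}\,f_{2\Lambda}\le e^{\operatorname{tr}\Lambda^2}f_{2\Lambda}.$$

The Cauchy–Schwarz inequality, used as in constrained risk bounds [17], then yields for every event $\mathcal A$

$$\langle w\mathbf 1_{\mathcal A}\rangle_\Lambda^2\le e^{\operatorname{tr}\Lambda^2}\,\langle w\mathbf 1_{\mathcal A}\rangle_0\,\langle w\rangle_{2\Lambda}. \tag{3.7}$$

**Two parameters.** In the toy model take $\Lambda=I/(4\sqrt M)$, and put $\sigma=\operatorname{tr}\Lambda=\sqrt M/4$. Apply (3.7) with $\mathcal A$ the whole space. Together with (3.6), it gives

$$\sigma/2-Cs\le C\sqrt{s(\sigma+s)} .$$

Thus $s\ge c\sigma$, which means $\beta\ge c\sqrt{N/n}$. This proves the first bound in (2.4) whenever $p$ is below a fixed constant.

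**Many parameters.** Put $M=2\lfloor N/4\rfloor$ and $k=\min(p-2,M/2)$. By the previous paragraph, we may assume that $k$ exceeds any fixed constant. App. C provides symmetric traceless $M\times M$ matrices $Q_1,\dots,Q_k$ such that $Q_t=\sum_jt_jQ_j$ obeys

$$\|Q_t\|\le|t|,\qquad \operatorname{tr}Q_t^2\ge cM|t|^2. \tag{3.8}$$

Use the model (2.3) with $\eta\in\mathbb R^k$ and $Q(\psi)=(\psi^TQ_j\psi)_j$. Its bias is

$$b_\eta=\nabla_\eta U+\frac\gamma R\big(\mathsf E_xQ(\psi')-Q(\psi)\big). \tag{3.9}$$

For every $\psi$ we have $|b_\eta|\le\beta+C|\psi|^4/R^3$, since this is trivial when $|\psi|>R/5$.

Fix a small $\alpha>0$, and set

$$\tau=\frac\alpha4\sqrt{k/M},\qquad \sigma=\tau M,\qquad \Lambda_t=\tau(I+Q_t).$$

Draw $(\eta/a,t)$ uniformly from the unit sphere of $\mathbb R^{2k}$, and denote this average by $\mathbb E$. We take the scalar product of (3.9) with $t$, apply $\mathbb E\langle\cdot\rangle_{\Lambda_t}$, and estimate the three terms on the right.

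*The true value is large.* The covariance of $\psi$ differs from $\Lambda_t$ by at most $C\tau^2$ in operator norm. By (3.8),

$$\mathbb E\langle t\cdot Q(\psi)\rangle_{\Lambda_t}\ge c\sigma-C\tau\sigma. \tag{3.10}$$

*The gradient is small.* Let $H(\eta,t)=\langle G\rangle_{\Lambda_t}$. The law of $(\eta/a,t)$ is invariant under the rotations that mix its two components, and $\mathbb E[t\cdot\eta]=0$. Therefore

$$\mathbb E\langle t\cdot\nabla_\eta U\rangle_{\Lambda_t}=\mathbb E[t\cdot\nabla_\eta H]=a^{-2}\,\mathbb E[\eta\cdot\nabla_tH].$$

The derivative of $H$ along a unit direction in $t$ is $\frac12\langle\operatorname{tr}(\dot\Sigma\,\nabla^2_\psi G)\rangle_{\Lambda_t}$. Here $\dot\Sigma$ is the derivative of $(I-\Lambda_t)^{-1}$, and $\|\dot\Sigma\|\le2\tau$. The matrix $\nabla^2_\psi G$ is positive semidefinite with trace at most $w$. By (3.6),

$$R\,\big|\mathbb E\langle t\cdot\nabla_\eta U\rangle_{\Lambda_t}\big|\le C\tau(\sigma+s). \tag{3.11}$$

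*The posterior value is small.* Let $\hat Q(y)$ be the posterior mean of $Q(\psi')$, so that $|\hat Q|\le w$. Put $\mathcal A_t=\{y:t\cdot\hat Q(y)>\alpha w(y)\}$.

Given $\eta$, the vector $t$ is uniform on a sphere of radius at most one. For each fixed $y$, the probability that $y\in\mathcal A_t$ is thus at most $e^{-k\alpha^2/2}$. Moreover, $\langle\cdot\rangle_0$ does not depend on $t$, and $\operatorname{tr}\Lambda_t^2\le k\alpha^2/4$. Eqs. (3.6) and (3.7), with Jensen's inequality, give

$$\mathbb E\langle t\cdot\hat Q\rangle_{\Lambda_t}\le\mathbb E\big\langle\alpha w+w\mathbf 1_{\mathcal A_t}\big\rangle_{\Lambda_t}\le C\big(\alpha+e^{-k\alpha^2/8}\big)(\sigma+s). \tag{3.12}$$

Combining (3.9)–(3.12), and using $\tau\le\alpha$, we find

$$c\sigma\le C\big(\alpha+e^{-k\alpha^2/8}\big)(\sigma+s)+Cs+C\sigma^2/n .$$

Choose $\alpha$ small, then $k$ large, and finally $c_0$ small. It follows that $s\ge c\sigma\ge c\sqrt{pN}$. This proves the first bound in (2.4).

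### 3.4 The $p^3$ obstruction

The second bound comes from a conflict between two requirements. Lemma 3 forces the prior to shrink the nuisances, so $U$ must fall away from $\psi=0$. A bilinear coupling will force $U$ to be nearly constant.

Take $\xi\in\mathbb R^r$, $\eta\in\mathbb R^k$, and an $r\times k$ matrix $\psi$ with $M=rk$ entries. Use the model (2.3) with

$$\omega=(\xi,\psi),\qquad Q(\omega)=\psi^T\xi,$$

and count $\xi$ among the parameters of interest. We regard $\bar U$ as a function of $(\xi,\eta,\psi)$.

**Shrinkage.** Suppose $s\le c_1M$, for a small constant $c_1$. At $\xi=\eta=0$, eq. (3.3) gives

$$\Delta_\psi\bar U=\overline{\langle\operatorname{tr}\nabla^2_\psi G\rangle}-M\le\overline{\mathsf E}|\psi'-\psi|^2-M\le-M/2\qquad\text{for }|\psi|^2\le c_1M .$$

Thus $\bar U+|\psi|^2/4$ is superharmonic in this ball. Some $\psi^\circ$ on its boundary therefore satisfies

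$$\bar U(0,0,\psi^\circ)-\bar U(0,0,0)\le-c_1M/4. \tag{3.13}$$

**Slow variation.** Expanding the bilinear term in the bias gives $\bar b_\xi=\nabla_\xi\bar U$ and

$$\bar b_\eta=\nabla_\eta\bar U+\frac\gamma R\Big((\nabla_\psi\bar U)^T\xi+\psi^T\bar b_\xi+\overline{\mathsf E}\big[(\psi'-\psi)^T(\xi'-\xi)\big]\Big).$$

Consider the region $|\psi|^2\le M$, $|\xi|^2,|\eta|^2\le R\sqrt M/\gamma$. It lies in $|\zeta|\le R/4$. In it, (3.3) bounds the last expectation by $CM$. Hence, along any path in this region satisfying

$$d\psi=\frac\gamma R\,\xi\,d\eta^T, \tag{3.14}$$

we have

$$|d\bar U|\le C(\beta+M/R)\,(|d\xi|+|d\eta|). \tag{3.15}$$

These are the horizontal paths of a Heisenberg-type geometry [18]. A closed loop in $(\xi,\eta)$ displaces $\psi$ in proportion to its area.

We build $\psi^\circ$ one row at a time. For a non-zero row $\psi_i^\circ$, put $\ell_i=(R|\psi_i^\circ|/\gamma)^{1/2}$ and make four moves:

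1. Move $\xi$ from $0$ to $\ell_ie_i$.
2. Move $\eta$ from $0$ to $\ell_i\psi_i^\circ/|\psi_i^\circ|$.
3. Return $\xi$ to $0$.
4. Return $\eta$ to $0$.

By (3.14), the second move adds $\psi_i^\circ$ to row $i$, and the other moves leave $\psi$ unchanged. The path stays in the stated region. By Hölder's inequality, its total length in $(\xi,\eta)$ is

$$4\sum_i\ell_i\le CR^{1/2}r^{3/4}M^{1/4}=CMR^{1/2}k^{-3/4}.$$

Comparing (3.13) with (3.15) gives

$$\beta+M/R\ge c_2\,(k^3/n)^{1/4}$$

for an absolute constant $c_2>0$.

Suppose now that $M/R\le\frac12c_2(k^3/n)^{1/4}$. Then either $s>c_1M$, or the last inequality gives $\beta\ge M/R$. In both cases $\beta\ge cM/R$.

**Choice of dimensions.** For $p\ge8$, take

$$k=\lfloor p/8\rfloor,\qquad r=\Big\lfloor\min\Big\{k,\ \frac N{2k},\ \frac{c_2}2\Big(\frac nk\Big)^{1/4}\Big\}\Big\rfloor .$$

Then $r\ge1$ because $c_0$ is small. Also $2+r+k\le p/2$ and $rk\le N/2$, so the model fits in the available coordinates. The condition on $M/R$ holds, and

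$$M/R\ge c\min\big[p^2/\sqrt n,\ N/\sqrt n,\ (p^3/n)^{1/4}\big].$$

This is the second bound in (2.4). For $p<8$, it follows from the first. Together with sec. 2.1, this proves Theorem 1(a). ∎

## 4 What the best prior does

We return to an arbitrary model in $\mathfrak M(N,n)$.

### 4.1 The flat measure

We first prove the large-$N$ scaling of ref. [1] as a non-asymptotic bound.

**Proposition 5.** *Under the uniform prior on $B_{2R}$, the left-hand side of (2.5) is at most $CN/\sqrt n$.*

*Proof.* Put $\delta=\theta-\theta_\dagger$ and

$$Z=|J(0)^Tz|+R\sup_{\theta\in B_{2R},\ |e|=|e'|=1}z\cdot D^2m(\theta)[e,e'] .$$

Cauchy's estimate gives $\|D^3m\|\le C/n$ on $B_{2R}$. The process in the second term is therefore $C$-Lipschitz in $L^2$ as a function of $(\theta/R,e,e')$. By app. A, $\|Z\|_4\le C\sqrt N$. We also have

$$|J^Tz|\le2Z,\qquad |(J-J_\dagger)^Tz|\le Z|\delta|/R .$$

Let $\mathcal P$ be the posterior density, $\mathbb E$ the posterior expectation, and $\varsigma$ the integral of $\mathcal P$ over the boundary sphere. Apply the divergence theorem to $\delta\,\mathcal P$. The outward component of $\delta$ on the boundary is at least $R$, and $J\delta\cdot(m-m_\dagger)\ge0.79|\delta|^2$. Hence

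$$R\varsigma+0.79\,\mathbb E|\delta|^2\le N+2Z\,\mathbb E|\delta|,$$

so that $R\varsigma+\mathbb E|\delta|^2\le C(N+Z^2)$.

Integrating $\nabla\mathcal P$ gives $|\mathbb E[J^T(m-y)]|\le\varsigma$. On the other hand,

$$\big|J^T(m-y)-\mathcal F_\dagger\delta+J_\dagger^Tz\big|\le C(|\delta|^2+Z|\delta|)/R .$$

Therefore $|\mathbb E\delta-\mathcal F_\dagger^{-1}J_\dagger^Tz|\le C(N+Z^2)/R$. Applying $P$ and taking the $L^2$ norm proves the claim. ∎

### 4.2 A convex programme for the prior

To improve on the flat measure, we choose a good estimator and ask the posterior mean to imitate it. The estimator is constructed in app. D.

**Lemma 6.** *If $N\le c_0n$, there is an estimator with $|T(y)|\le C(R+|y-m(0)|)$ such that, for every $\theta\in B_{3R/2}$ and every integer $q$ with $p\le q\le n$,*

$$\big\|T(m(\theta)+z)-P\theta-L(\theta)z\big\|_q\le C\sqrt{q(N+q)/n}. \tag{4.1}$$

Let $f_\mu$ be the prior predictive density of the data, and put $\Delta_\mu=\hat\Omega_\mu-T$. For $q\ge2$, we minimise over priors the functional

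$$\mathcal J(\mu)=\int|\Delta_\mu(y)|^q\,f_\mu(y)\,dy. \tag{4.2}$$

Both $f_\mu$ and $f_\mu\Delta_\mu$ are linear in $\mu$, and $(f,g)\mapsto|g|^q/f^{q-1}$ is convex. Hence $\mathcal J$ is convex. It is weakly continuous by dominated convergence, so it has a minimiser. For $q=2$, this is a least favourable prior problem of a classical kind [19]. Large $q$ will turn its average guarantee into one that holds at every truth.

**Lemma 7.** *If $\mu$ minimises $\mathcal J$, then for every prior $K$,*

$$\|\Delta_\mu\|_{L^q(f_K)}\le\frac q{q-1}\,\|\Delta_K\|_{L^q(f_K)}. \tag{4.3}$$

*Proof.* Extend $\mathcal J$ to finite measures by homogeneity. For $t>0$,

$$\mathcal J(\mu+tK)\ge(1+t)\mathcal J(\mu)\ge\mathcal J(\mu).$$

The integrand is convex in $t$, so monotone convergence allows us to differentiate at $t=0$. This gives

$$0\le\int\Big(q|\Delta_\mu|^{q-2}\Delta_\mu\cdot\Delta_K-(q-1)|\Delta_\mu|^q\Big)f_K\,dy .$$

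Hölder's inequality completes the proof. ∎

A single prior thus competes with every other prior, including priors chosen with knowledge of the truth.

### 4.3 From the programme to every truth

**Proposition 8.** *Let $N\le c_0n$ and $1\le\rho\le R/3$. Let $q$ be an integer with $\max\{4,\,p\log(e\rho)\}\le q\le n$. Every minimiser of (4.2) satisfies*

$$\sup_{\theta_\dagger\in B_R}\big\|\hat\Omega_\mu-\Omega_\dagger-L_\dagger z\big\|_2\le C\Big(\frac q\rho+\frac{\sqrt q\,(\rho+\sqrt N)}R\Big). \tag{4.4}$$

*Proof.* Denote the right-hand side, without $C$, by $\mathcal E$. Since $q/R\le q/\rho$, the bound (4.1) is at most $C\mathcal E$.

*A comparison prior.* Fix $\theta_\dagger$, and put $S=\mathcal F_\dagger^{-1}P^T$, so that $\|S\|\le5/4$. Let $K$ be the law of $\theta=\theta_\dagger+St$, where $t\in\mathbb R^p$ has density

$$\pi(t)\propto(1-|t|/\rho)_+^q .$$

This prior is supported in $B_{3R/2}$. Under the joint law of $(t,y)$, write $z=y-m(\theta)$ and $\mathsf r=T-P\theta-L(\theta)z$. Integration by parts in $t$ gives

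$$\mathbb E_K\big[S^TJ^Tz\mid y\big]=-\mathbb E_K\big[\nabla\log\pi\mid y\big].$$

Consequently,

$$\Delta_K=\mathbb E_K\big[\nabla\log\pi-(L-S^TJ^T)z-\mathsf r\ \big|\ y\big].$$

We bound the three terms in $L^q$. A beta integral gives

$$\|\nabla\log\pi\|_q=\frac q\rho\binom{p+q}{p}^{1/q}\le\frac{4q}\rho .$$

The matrix $L-S^TJ^T=P(\mathcal F^{-1}-\mathcal F_\dagger^{-1})J^T$ has $p$ rows and norm at most $C\rho/R$. By app. A, the second term contributes at most $C\sqrt q\,\rho/R$. The third is bounded by (4.1). Jensen's inequality and Lemma 7 now give

$$\|\Delta_\mu\|_{L^q(f_K)}\le C\mathcal E .$$

*Removing the average.* For $|t|\le1/2$, we have $|m(\theta)-m_\dagger|\le1$. The likelihood ratio of $\theta_\dagger$ to $\theta$ then has second moment at most $e$ under $\theta$. By Cauchy–Schwarz and $q\ge4$,

$$\|\Delta_\mu\|_{L^2(\theta_\dagger)}\le C\|\Delta_\mu\|_{L^q(\theta)} .$$

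The set $|t|\le1/2$ has $\pi$-mass at least $2^{-q}(2\rho)^{-p}\ge(2e)^{-q}$. Raising the last inequality to the power $q$ and integrating over this set gives

$$\|\Delta_\mu\|_{L^2(\theta_\dagger)}\le C\|\Delta_\mu\|_{L^q(f_K)}\le C\mathcal E .$$

Adding (4.1) at $\theta_\dagger$ proves (4.4). ∎

**Proof of Theorem 1(b).** Let $q=\lceil p\log n\rceil$. If $q\le n/81$, take $\rho=(qn)^{1/4}$ in Proposition 8, and use the better of this prior and the flat one. If $q>n/81$, then $\sqrt{qN/n}\ge N/(9\sqrt n)$, and Proposition 5 suffices. ∎

**Proof of Corollary 2.** Considering $p\le\sqrt N$ and $p>\sqrt N$ separately, eq. (2.4) gives

$$\mathcal B_\star\ge c\min\{(n_c/n)^{1/2},\ (n_c/n)^{1/4}\}.$$

This proves the last two statements.

For the first, Proposition 5 covers the case $n_c=N^2$. Otherwise, fix $\lambda\ge1$ and take $\rho=\lambda p\log(ep)$. The smallest admissible $q$ is at most $Cp\log(ep)\log(e\lambda)$. The hypotheses of Proposition 8 eventually hold, and

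$$\mathcal B_\star\le C\,\frac{\log(e\lambda)}\lambda+C_\lambda\sqrt{\frac{pN\log(ep)+p^3\log^3(ep)}n},$$

where $C_\lambda$ depends only on $\lambda$. Pass to the limit along the sequence, and then let $\lambda\to\infty$. ∎

## 5 Conclusions and discussions

Whether the mode is needed depends on how many parameters are reported, as well as on how many are marginalised.

- For a few parameters of interest, a prior can reduce the large-$N$ enhancement from $N$ to $\sqrt N$, up to logarithms. The required data volume falls from $N^2$ to $N$. Proposition 4 shows that broad, smooth nuisance priors cannot achieve this in general.

- For $N\ll n\ll n_c$, there are models in which no prior controls the bias and a mode-dependent measure does. No amount of tuning on mocks or reparametrisation can replace the dependence on the data there.

- Our lower bounds concern the worst model in the class, and use nuisances that enter quadratically. They are consistent with the success of the Jeffreys measure for linear nuisances [1, 3]. They do not assert a large bias in any particular survey.

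- Some gaps remain. We have not determined the logarithmic factors. The rates (2.4) and (2.5) can also differ by powers when $N>p^2$ and $n>\max(p^5,N^2/p)$, although this does not affect Corollary 2. The lower bounds require $p\ge2$, since they use closed loops.

- Our results concern posterior means, and make no claim about the coverage of credible intervals. The programme (4.2) is convex, but we have not shown that it can be solved quickly.

## Appendix A. Gaussian estimates

We use the following standard facts [20, 21]. Here $z,z'$ are independent standard Gaussian vectors.

1. If $g$ is $\lambda$-Lipschitz, then $\Pr(g(z)-\langle g\rangle\ge t)\le e^{-t^2/2\lambda^2}$. In particular, $\|Az\|_q\le C\|A\|\sqrt{p+q}$ for a matrix $A$ with $p$ rows.
2. (Sudakov–Fernique.) If two centred Gaussian processes satisfy $\|X_i-X_j\|_2\le\|Y_i-Y_j\|_2$ for all indices, then $\langle\sup X\rangle\le\langle\sup Y\rangle$. Thus a process that is $C$-Lipschitz in $L^2$ on a subset of a ball of radius $C$ in $\mathbb R^{3N}$ has expected supremum at most $C\sqrt N$.
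3. (Maurey–Pisier.) For a Lipschitz vector-valued $g$ and $q\ge1$, we have $\|g(z)-\langle g\rangle\|_q\le\frac\pi2\|Dg(z)z'\|_q$.
4. The least singular value of an $i\times j$ standard Gaussian matrix, with $i\ge j$, is at least $\sqrt i-\sqrt j-t$ with probability at least $1-e^{-t^2/2}$.

## Appendix B. Localisation under an arbitrary prior

We prove (3.5). The argument combines convexity with concentration of the free energy $G$, as is customary for spin glasses.

The first bound is just $|b_1|\le\beta$. For the others, let $4\beta\le h\le a$. Markov's inequality gives

$$\Pr(u'\ge u+h\mid y)\le\exp\big[-h(u+h)+G(y+he_u)-G(y)\big].$$

The segment from $x$ to $x+he_u$ lies in $B_{R/2}$. Hence

$$\langle G(y+he_u)-G(y)\rangle=\int_0^h\big(u+t+b_1(x+te_u)\big)\,dt\le hu+\tfrac34h^2 .$$

Since $|\nabla G|\le3R$, this difference is $6R$-Lipschitz in $z$. It exceeds its mean by $h^2/8$ with probability at most $e^{-ch^4/n}$. Otherwise, the posterior probability above is at most $e^{-h^2/8}$. The lower tail is treated in the same way.

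As $|u'-u|\le4R$, we can decrease $c$ to obtain

$$\mathsf E_x\mathbf 1_{|u'-u|\ge h}\le4e^{-ch^4/n}\qquad\text{for all }h\ge4\beta .$$

Taking $h=a/4$ gives the third bound in (3.5). Integrating the tail gives $\mathsf E_x(u'-u)^2\le16\beta^2+CR$, which is the second.

## Appendix C. The quadratic forms

Let $\ell=M/2\ge k$, where $k$ is large. Take independent standard Gaussian $\ell\times\ell$ matrices $W_1,\dots,W_k$, and put $W_t=\sum_jt_jW_j$.

For unit vectors,

$$|t\otimes e\otimes f-t'\otimes e'\otimes f'|^2\le|t-t'|^2+|e-e'|^2+|f-f'|^2 .$$

This is the inequality $i+j+l\le2+ijl$ for the three scalar products. It is multilinear, so it suffices to check it at the vertices of $[-1,1]^3$.

Fact 2 of app. A now gives $\langle\sup_{|t|=1}\|W_t\|\rangle\le3\sqrt\ell$. The supremum is therefore at most $12\sqrt\ell$ with probability at least $3/4$. By fact 4, $\operatorname{tr}(W_t^TW_t)\ge\ell^2|t|^2/4$ for all $t$, also with probability at least $3/4$. For a realisation with both properties, the matrices

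$$Q_j=\frac1{12\sqrt\ell}\begin{pmatrix}0&W_j\\W_j^T&0\end{pmatrix}$$

are symmetric and traceless, and satisfy (3.8).

## Appendix D. The target estimator

We prove Lemma 6 by applying Stefanski's device of imaginary noise [22] to one Gauss–Newton step.

**Construction.** Translate and rotate the data so that $m(0)=0$ and $J(0)$ is the inclusion of the first $N$ coordinates. Write $m=(m_1,m_2)$ and $y=(y_1,y_2)$ accordingly.

Since $\|Dm_1-I\|\le1/10$, the contraction principle gives a holomorphic inverse $g$ of $m_1$ on the complex ball $|y_1|<2.7R$. Define

$$\Gamma(y)=Pg(y_1)+L(g(y_1))\,\big[y-m(g(y_1))\big].$$

Because $LJ=P$, we have

$$\Gamma(m(\theta))=P\theta,\qquad D\Gamma(m(\theta))=L(\theta).$$

Moreover $\Gamma(y)=\Gamma_0(y_1)+B(y_1)y_2$, with $|\Gamma_0|\le CR$ and $\|B\|\le C$. On $|y_1|\le2.5R$, Cauchy's estimates give, for $j=1,2$,

$$\|D^j\Gamma_0\|\le CR^{1-j},\qquad \|D^jB\|\le CR^{-j}.$$

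With $z'\sim\mathcal N(0,I_N)$ independent of the data, set

$$T(y)=\operatorname{Re}\,\mathbb E_{z'}\Big[\mathbf 1_{|y_1+iz'|\le2.5R}\ \Gamma(y_1+iz',\,y_2)\Big].$$

The growth bound in Lemma 6 is immediate.

**Error.** Fix $\theta\in B_{3R/2}$. Put $x=m_1(\theta)$ and $h=z_1+iz'$, and note that $|x|\le1.65R$ and $|m_2(\theta)|\le CR$. By Jensen's inequality, it suffices to bound the $L^q$ norm of

$$X=\mathbf 1_{|x+h|\le2.5R}\ \Gamma\big(x+h,\,m_2(\theta)+z_2\big)-P\theta-L(\theta)(h,z_2).$$

On the event $|h|\le R/2$,

$$X=\varphi(h)+\big[B(x+h)-B(x)\big]z_2,$$

where $\varphi$ is holomorphic, $\varphi(0)=0$ and $\|D\varphi(h)\|\le C|h|/R$. Conditioning on $h$ and using fact 1 of app. A, the second term has $L^q$ norm at most

$$C\sqrt q\,\|h\|_q/R\le C\sqrt{q(N+q)}/R .$$

Extend $\varphi$ to $\mathbb C^N$ by composing it with the radial projection onto $|h|\le R/2$. The derivative bound is preserved. Both the projection and the law of $h$ respect multiplication by a phase. By the mean value property, the extension therefore has expectation $\varphi(0)=0$. Facts 3 and 1 then bound its $L^q$ norm by $C\sqrt{q(N+q)}/R$ as well.

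Finally, $\Pr(|h|>R/2)\le e^{-cn}$, and $\|X\|_{2q}\le CR$ because $q\le n$. This event contributes at most $CRe^{-cn/2q}\le Cq/R$. Adding the three contributions proves (4.1). ∎
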